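\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Jac}{\mathcal J}

\title{Sharp Width Thresholds for the Structural Bias\\ of Convolutional Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An untrained convolutional generator, fitted to a noisy signal by early-stopped gradient descent, removes much of the noise. Heckel and Soltanolkotabi explained this for two-layer generators with on the order of $n/\epsilon^8$ channels, where $n$ is the number of pixels and $\epsilon$ the accuracy. In their account the generator denoises because it acts as a Fourier filter, and it acts as a Fourier filter because its Jacobian has trigonometric singular vectors. We determine how many channels each of these three statements needs. First, denoising needs linearly many. For the standard triangular filter and any fixed iteration budget, there is a band-limited signal that a generator with $o(n)$ channels fails to recover, whatever the variance of its initialization. Second, on the order of $n/\epsilon^4$ channels are necessary and sufficient to follow the Fourier filter to accuracy $\epsilon$. Third, the $p$ leading singular vectors span the low frequencies only above a threshold of $(n/p)^3$ channels. Below it they undergo Anderson localization and decay exponentially away from a vanishing fraction of the pixels. For images, this last threshold is $n/p$ up to a logarithmic factor.
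\end{abstract}

\section{Introduction}

Convolutional networks can restore an image without having seen any other image. The deep image prior~\cite{UVL} and the deep decoder~\cite{HH} fit a randomly initialized generator to one noisy observation. Gradient descent reproduces the image before it reproduces the noise, so an early iterate is a good estimate.

Heckel and Soltanolkotabi~\cite{HS} proved this for a two-layer generator with a fixed convolutional filter $u$. With $k\ge c_u n/\epsilon^8$ channels, the output stays within relative error $\epsilon$ of an explicit low-pass filter applied to the observation. Such a generator has at least on the order of $n^2$ parameters for $n$ pixels, far more than the generators used in practice. The later analysis of Jahn and Jin~\cite{JJ} also needs $k\gtrsim n/\epsilon^8$. A convolution couples only nearby pixels, so one might expect the factor $n$ to come from the proofs and not from the problem. We show that the opposite holds:
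\begin{center}
\emph{With independent Gaussian initial weights, denoising all smooth signals\\ takes a number of channels proportional to the number of pixels.}
\end{center}
The usual explanation of the effect is that the leading singular vectors of the Jacobian are the low-frequency trigonometric functions~\cite{HS,HS2}. This is exact for the \emph{expected} Gram matrix of the Jacobian. For the Jacobian itself we prove:
\begin{center}
\emph{Unless the number of channels is cubic in the signal length,\\ the leading singular vector is localized in space.}
\end{center}

\subsection{Contributions and overview of results}

We give matching upper and lower bounds on the width in the model of~\cite{HS}.
\begin{itemize}
\item \textbf{Denoising takes on the order of $n$ channels} (Theorem~\ref{thm:denoise} and Corollary~\ref{cor}). We construct a smooth, bright object that carries a ripple at a frequency annihilated by the filter. Suppose that $k=o(n)$. A large initialization buries the object under the random initial output. With a small initialization, the object drives the generator into a linear regime, in which it cannot produce the ripple. At a suitable noise level, no iterate within the budget has error below the noise level, while a generator of linear width attains the optimal rate up to a logarithm.

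\item \textbf{Following the Fourier filter takes on the order of $n/\epsilon^4$ channels} (Theorem~\ref{thm:filter}). For every nonnegative filter we lower the exponent of $1/\epsilon$ from $8$ to $4$, and we show that $4$ is optimal.

\item \textbf{Trigonometric singular vectors take on the order of $(n/p)^3$ channels} (Theorem~\ref{thm:loc}). Above this width, the span of the $p$ leading singular vectors approaches the span of the $p$ lowest frequencies. Below it, the normalized overlap of the two spaces tends to zero. At the linear width of~\cite{HS}, the leading singular vector is concentrated on $O((n\log n)^{1/3})$ pixels.
\end{itemize}

\section{Convolutional generators}

We index pixels by $\mathbb Z_n$ and study the generator of~\cite{HS},
\[
G(C)=\relu(UC)v,\qquad C\in\mathbb R^{n\times k}.
\]
Half of the entries of the fixed vector $v$ equal $1/\sqrt k$ and half equal $-1/\sqrt k$. We call the corresponding channels \emph{positive} and \emph{negative}. The circulant matrix $U$ convolves with a nonnegative filter $u$ whose entries sum to one, so that $\|U\|=1$. Unless stated otherwise, $u$ is the triangular filter of a fixed integer half-width $b\ge2$:
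\[
u_j=\frac{\max(b-|j|,0)}{b^2},\qquad
\hat u(\theta)=\left(\frac{\sin(b\theta/2)}{b\sin(\theta/2)}\right)^2 .
\]
The case $b=2$ is the kernel of linear upsampling. Given $y=x+z$, we run gradient descent with step size $\eta\in(0,1]$ on $\frac12\|y-G(C)\|^2$, with the convention $\relu'(0)=0$. The iterates are $C_0,C_1,\dots$, and $C_0$ has i.i.d.\ $\mathcal N(0,\omega^2)$ entries.

Let $R=UU^T$, a symmetric nonnegative matrix with unit row sums, and let $\Jac(C)$ be the Jacobian of $G$. As computed in~\cite{HS}, the matrix $\Sigma=\E[\Jac(C_0)\Jac(C_0)^T]$ has entries
\begin{equation}\label{eq:Sigma}
\Sigma_{ij}=\|u\|^2\,g\!\left(R_{ij}/\|u\|^2\right),\qquad g(t)=\frac t4+\frac{t\arcsin t}{2\pi}.
\end{equation}
It is circulant, so its eigenvectors are the real trigonometric functions $w_1,\dots,w_n$. We order them by their eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2$. The numbers $\sigma_i$ form the \emph{dual kernel}. The linearized theory predicts $G(C_\tau)\approx F_\tau y$, where
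\[
F_\tau=I-(I-\eta\Sigma)^\tau=\sum_{i=1}^n\big(1-(1-\eta\sigma_i^2)^\tau\big)w_iw_i^T .
\]

Our signal class $\mathcal S_b$ is the span of the trigonometric functions of angular frequency at most $3\pi/b$. Its dimension is of order $n/b$. Under noise $z\sim\mathcal N(0,\frac{\varsigma^2}nI)$, the optimal squared error on $\mathcal S_b$ is therefore of order $\varsigma^2/b$.

Unmarked norms are Euclidean or spectral. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $b$, and $o_P(1)$ denotes a term that tends to zero in probability.

\section{Warmup: How the width enters the dynamics}

Let $a^\tau_\ell$ be the $\ell$-th column of $\sqrt k\,UC_\tau$, and let $s^\tau_{\ell i}=1\{a^\tau_{\ell i}>0\}$. We say that channel $\ell$ is \emph{active} at pixel $i$ if $s^\tau_{\ell i}=1$. Write $\bar v_\ell=\sqrt k\,v_\ell\in\{\pm1\}$ and $r_\tau=y-G(C_\tau)$. With $\odot$ denoting the entrywise product,
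\begin{equation}\label{eq:update}
G(C_\tau)=\frac1k\sum_{\ell}\bar v_\ell\,\relu(a^\tau_\ell),\qquad
a_\ell^{\tau+1}=a_\ell^\tau+\eta\,\bar v_\ell\,R\,(s^\tau_\ell\odot r_\tau).
\end{equation}
The entries of $a_\ell^0$ have standard deviation $\omega_*=\omega\sqrt k\,\|u\|$, and $\Sigma_{ij}=R_{ij}\E[s^0_{\ell i}s^0_{\ell j}]$.

\begin{proposition}\label{prop}
The following hold for every width.
\begin{enumerate}
\item[(i)] The residuals obey $r_{\tau+1}=(I-\eta A_\tau)r_\tau$, where
\[
[A_\tau]_{ij}=R_{ij}\,\frac1k\sum_\ell\tilde s^\tau_{\ell i}s^\tau_{\ell j}
\]
and $\tilde s^\tau_{\ell i}\in[0,1]$ equals $s^\tau_{\ell i}$ whenever $s^{\tau+1}_{\ell i}=s^\tau_{\ell i}$. In particular, $\|A_\tau\|\le1$.
\item[(ii)] Each entry of $G(C_0)$ has mean zero and variance $(\frac12-\frac1{2\pi})\omega^2\|u\|^2$. The norm $\|G(C_0)\|$ is sub-Gaussian around its mean with parameter $\omega$. For a fixed filter, $\|G(C_0)\|>\frac12\omega\|u\|\sqrt n$ with probability tending to one.
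\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $\tilde s^\tau_{\ell i}$ be the slope of the chord of $\relu$ between $a^\tau_{\ell i}$ and $a^{\tau+1}_{\ell i}$, or $s^\tau_{\ell i}$ if these coincide, and use~\eqref{eq:update}. The norm bound holds because $0\le A_\tau\le R$ entrywise. For (ii), the channels are independent and $\sum_\ell v_\ell=0$, which gives the moments. The map $G$ is $1$-Lipschitz in the Frobenius norm, so Gaussian concentration applies. The last claim follows since $\frac12-\frac1{2\pi}>\frac14$.
\end{proof}

The proposition exposes a conflict in the choice of $\omega$. For a unit-norm signal, the initial output is bounded only if $\omega\lesssim n^{-1/2}$, which means $\omega_*\lesssim\sqrt{k/n}$. But a unit-norm signal in $\mathcal S_b$ can have entries of constant size. If $k\ll n$, a single step of~\eqref{eq:update} then outweighs the initialization near those entries.

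Leaving the linearized regime need not be harmful in itself. Here it is, because $\hat u(2\pi/b)=0$. The generator can create this frequency only through the kinks of its ReLUs, and a bright object removes the kinks.

\section{Width thresholds for convolutional generators}

\subsection{Denoising}

\begin{theorem}[Linear width is necessary]\label{thm:denoise}
Fix $b\ge2$, a step size $\eta\in(0,1)$, and a number of iterations $N\ge1$. For all large multiples $n$ of $b$ there is a unit-norm signal $x\in\mathcal S_b$ with the following property. Let $n,k\to\infty$ with $k/n\to0$. Let the noise vectors obey $\|z\|=O(1)$ and $\|z\|_\infty\to0$, and let $\omega=\omega_n>0$ be arbitrary. Then, with probability tending to one,
\[
\min_{\tau\le N}\|G(C_\tau)-x\|\ \ge\ \frac1{100}\,(bN)^{-15\eta}.
\]
\end{theorem}

For $\eta\le1/\log(bN)$, the right-hand side is at least a numerical constant. The theorem covers $z=0$. By conditioning on $z$, it also covers Gaussian noise and choices of $\omega$ that depend on $y$, such as the one in~\cite{HS}. The next result compares it with a generator of linear width.

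\begin{corollary}[Denoising threshold]\label{cor}
There are numerical constants $c,c'$ such that the following holds. Fix $b,\eta,N$ as above with $\eta N\ge c\log(bN)$. Let $z\sim\mathcal N(0,\frac{\varsigma^2}nI)$ with $\varsigma=\frac1{100}(bN)^{-15\eta}$, and let $n,k\to\infty$.
\begin{enumerate}
\item[(a)] If $k/n\to0$, then for the signal of Theorem~\ref{thm:denoise} and any $\omega$, with probability tending to one, all iterates $\tau\le N$ obey $\|G(C_\tau)-x\|^2\ge\varsigma^2$.
\item[(b)] If $k/n$ exceeds a constant depending on $b,\eta,N$, then there are a choice of $\omega$ and a stopping time $\tau\le N$ such that, for every unit-norm $x\in\mathcal S_b$, with probability tending to one,
\[
\|G(C_\tau)-x\|^2\le c'\varsigma^2\,\frac{\log(bN)}b .
\]
\end{enumerate}
\end{corollary}

For example, take $b$ large and $N$ polynomial in $b$. The wide generator is then within a factor $O(\log b)$ of the optimal rate, while the narrow one does not get below the noise level.

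\subsection{Following the Fourier filter}

The bounds of~\cite{HS} are derived from the approximation
\begin{equation}\label{eq:approx}
\|G(C_\tau)-F_\tau y\|\le\epsilon\|y\|,
\end{equation}
which is established there for an arbitrary fixed observation $y$. We determine its cost.

\begin{theorem}[The optimal width is $n/\epsilon^4$]\label{thm:filter}\
\begin{enumerate}
\item[(a)] Let $u$ be any nonnegative filter summing to one, and let $y\ne0$, $\epsilon\in(0,1]$ and $T\ge1$. Suppose that
\[
\omega=\frac{\epsilon\|y\|}{6\sqrt n}\qquad\text{and}\qquad k\ge2^{18}\,T^4\,\frac n{\epsilon^4}.
\]
Then, with probability at least $1-e^{-n}$, the bound~\eqref{eq:approx} holds for all $\tau\le T/\eta$.
\item[(b)] Fix $b$ and $\eta$. There is $c>0$ such that the following holds for each fixed $\epsilon\le c$. Let $n,k\to\infty$ with $k\le cn/\epsilon^4$, let $\omega=\omega_n>0$ be arbitrary, and let $y$ be a unit impulse. Then, with probability tending to one, \eqref{eq:approx} fails for $\tau=0$ or for $\tau=1$.
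\end{enumerate}
\end{theorem}

Part (a) with $T=100/\sigma_p^2$ and the triangle inequality gives the conclusion of~\cite[Theorem~2]{HS} for nonnegative filters, with $\epsilon^{-4}$ in place of $\epsilon^{-8}$.

\subsection{Singular vectors of the Jacobian}

Our last result covers signals ($d=1$) and images ($d=2$). The pixels form the torus $\mathbb Z_L^d$ with $n=L^d$, and the filter is the $d$-fold tensor product of the triangular filter. Distances are taken in the maximum norm. Let $\psi_1,\psi_2,\dots$ be orthonormal left singular vectors of $\Jac(C_0)$, ordered by decreasing singular value. Their distribution does not depend on $\omega$. We measure their agreement with the low frequencies by
\[
\mathrm{overlap}_p=\frac1p\sum_{i,j\le p}\langle\psi_i,w_j\rangle^2\in[0,1],
\]
and we set
\[
k_*=(n/p)^{4/d-1}=\begin{cases}(n/p)^3&\text{for signals,}\\ n/p&\text{for images.}\end{cases}
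\]

\begin{theorem}[Localization threshold]\label{thm:loc}
Fix $b\ge2$ and $d\in\{1,2\}$, and let $n/p\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that $p=1$ or $p\to\infty$. Suppose also that $k/k_*\to\infty$ if $d=1$, and that $k/(k_*\log^{3/2}k_*)\to\infty$ if $d=2$. Then $\mathrm{overlap}_p\to1$ in probability.
\item[(b)] Suppose that $k/k_*\to0$ and $k\ge\log^6n$. Then $\mathrm{overlap}_p\to0$ in probability. Moreover, there is a length
\[
\rho\asymp\big(k\log(k_*/k)\big)^{1/(4-d)}
\]
with the following property. For each $\delta\in(0,1)$ and all large $n$, with probability at least $1-\delta$, there is a union $S$ of $\lesssim p/\delta^2$ cubes of side $\rho$ such that
\begin{equation}\label{eq:decay}
\sum_i e^{2\dist(i,S)/\rho}\,[\psi_j]_i^2\le4\qquad\text{for all }j\le p.
\end{equation}
\end{enumerate}
\end{theorem}

Thus $n^3$ is the threshold width at which the leading singular vector of a one-dimensional generator becomes the constant function $w_1$. The usual perturbation bound, which compares the error $\sqrt{\log(n)/k}$ with the spectral gap $n^{-2}$, gives only the sufficient condition $k\gg n^4\log n$. For $k$ proportional to $n$, the $p$ leading singular vectors are asymptotically orthogonal to the $p$ lowest frequencies, in the sense of the overlap, whenever $p\ll n^{2/3}$.

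The exponents have a simple heuristic explanation. Over a cube of side $\rho$, the fraction of active ReLUs fluctuates by $(k\rho^d)^{-1/2}$. A vector gains this much in its Rayleigh quotient by moving into an unusually active cube, and it loses $\rho^{-2}$ by being confined there. The two effects balance at $\rho^{4-d}=k$, and $p$ such cubes fill the torus when $k=k_*$.

Theorem~\ref{thm:loc} does not contradict the formal results of~\cite{HS}, which use a reference Jacobian with Gram matrix $\Sigma$. Together with Theorem~\ref{thm:filter}, it shows that for $n\ll k\ll n^3$ the generator acts as a Fourier filter although its leading singular vector is localized.

\subsection{Scope of the results}

Theorem~\ref{thm:denoise} concerns an iteration budget that does not grow with $n$, as does~\cite[Theorem~2]{HS} for a fixed filter and step size. We do not treat growing budgets. The theorem uses a spatially concentrated signal and independent initial weights. It does not apply to initializations that are arranged to have zero output. Theorem~\ref{thm:filter}(b) shows that $\epsilon^{-4}$ is optimal for the approximation~\eqref{eq:approx}; we do not claim this for every one-sided error bound derived from it. For images, Theorem~\ref{thm:loc} leaves a gap of $\log^{3/2}(n/p)$.

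\section{Related literature}

The model, the dual kernel and the width $n/\epsilon^8$ are due to Heckel and Soltanolkotabi~\cite{HS}, who extended the analysis to compressive sensing in~\cite{HS2}. Jahn and Jin~\cite{JJ} treat linear inverse problems and remove the dependence on the smallest singular value, at a width of order $T^{13}n\log(n)/\epsilon^8$. Buskulic, Fadili and Qu\'eau~\cite{BFQ} give sufficient widths for fully connected generators with smooth activations. We are not aware of earlier width lower bounds for the generator of~\cite{HS}. The proof of Theorem~\ref{thm:filter}(a) counts sign changes entry by entry, as in~\cite{DZPS}, and exploits that $R$ has unit row sums.

Each half of the conflict behind Theorem~\ref{thm:denoise} has precedents. The scale of the initialization decides whether a network follows its linearization~\cite{COB}, and small neurons align early in training~\cite{MBG}. Closest to our construction, Boursier and Flammarion~\cite{BF} give a three-point data set on which a network of any width, started from a small initialization, converges to the linear least-squares fit. At the other end, Chen, Li and Lin~\cite{CLL} show that a random initial output harms early-stopped networks in the kernel regime. In our example the two failures together cover all initialization scales when $k=o(n)$.

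The phenomenon in Theorem~\ref{thm:loc} is Anderson localization~\cite{And}. The length $k^{1/3}$ corresponds to the known band-edge scaling of the weakly disordered Anderson model~\cite{DG}. Dumaz and Labb\'e~\cite{DL} describe the extreme eigenfunctions of the associated white-noise operator in detail. Localization near a spectral edge is also known for independent potentials at weak disorder~\cite{Klo}, and for independent Bernoulli potentials in two dimensions~\cite{DS}. These results do not apply directly here, since the disorder in the Jacobian is discrete, dependent, partly off-diagonal, and vanishes with $k$. Our proof uses classical tools: the IMS formula~\cite{CFKS}, Agmon's weighted estimates~\cite{Agm}, and the Birman--Schwinger argument of Lieb and Thirring~\cite{LT}. In place of a Wegner estimate, we switch on a few extra ReLUs at random. This follows the coupling approach to fluctuation lower bounds of Chatterjee~\cite{Cha}.

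\begin{thebibliography}{99}\small
\bibitem{Agm} S.~Agmon. \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.
\bibitem{And} P.~W.~Anderson. Absence of diffusion in certain random lattices. \emph{Phys. Rev.}, 1958.
\bibitem{BF} E.~Boursier and N.~Flammarion. Early alignment in two-layer networks training is a two-edged sword. \emph{JMLR}, 2025.
\bibitem{BFQ} N.~Buskulic, J.~Fadili, and Y.~Qu\'eau. Convergence and recovery guarantees of unsupervised neural networks for inverse problems. arXiv:2309.12128.
\bibitem{Cha} S.~Chatterjee. A general method for lower bounds on fluctuations of random variables. \emph{Ann. Probab.}, 2019.
\bibitem{CLL} G.~Chen, Y.~Li, and Q.~Lin. On the impacts of the random initialization in the neural tangent kernel theory. arXiv:2410.05626.
\bibitem{COB} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
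\bibitem{CFKS} H.~Cycon, R.~Froese, W.~Kirsch, and B.~Simon. \emph{Schr\"odinger Operators}. Springer, 1987.
\bibitem{DG} B.~Derrida and E.~Gardner. Lyapounov exponent of the one dimensional Anderson model: weak disorder expansions. \emph{J. Physique}, 1984.
\bibitem{DS} J.~Ding and C.~K.~Smart. Localization near the edge for the Anderson Bernoulli model on the two dimensional lattice. \emph{Invent. Math.}, 2020.
\bibitem{DZPS} S.~S.~Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem{DL} L.~Dumaz and C.~Labb\'e. Localization of the continuous Anderson Hamiltonian in 1-d. arXiv:1711.04700.
\bibitem{HH} R.~Heckel and P.~Hand. Deep decoder: Concise image representations from untrained non-convolutional networks. \emph{ICLR}, 2019.
\bibitem{HS} R.~Heckel and M.~Soltanolkotabi. Denoising and regularization via exploiting the structural bias of convolutional generators. \emph{ICLR}, 2020. arXiv:1910.14634.
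\bibitem{HS2} R.~Heckel and M.~Soltanolkotabi. Compressive sensing with un-trained neural networks: Gradient descent finds the smoothest approximation. arXiv:2005.03991.
\bibitem{JJ} T.~Jahn and B.~Jin. Early stopping of untrained convolutional neural networks. arXiv:2402.04610.
\bibitem{Klo} F.~Klopp. Weak disorder localization and Lifshitz tails. \emph{Comm. Math. Phys.}, 2002.
\bibitem{LT} E.~H.~Lieb and W.~Thirring. Inequalities for the moments of the eigenvalues of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities. In \emph{Studies in Mathematical Physics}, 1976.
\bibitem{MBG} H.~Maennel, O.~Bousquet, and S.~Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.
\bibitem{UVL} D.~Ulyanov, A.~Vedaldi, and V.~Lempitsky. Deep image prior. \emph{CVPR}, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:denoise}}

Let $B=2b-2$. Then $R_{ij}\ge b^{-4}$ for $|i-j|\le B$, and $R_{ij}=0$ otherwise. So one step of~\eqref{eq:update} moves information by at most $B$ pixels. The ripple $\chi_j=\cos(2\pi j/b)$ obeys $R\chi=0$, while $R$ fixes constant vectors.

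Define the dilated activation pattern
\[
\bar s^\tau_{\ell j}=\max_{|j'-j|\le\tau B}s^0_{\ell j'},\qquad q_\tau=\E\,\bar s^\tau_{\ell j}.
\]
For large $n$, the number $q_\tau$ depends only on $b$ and $\tau$. Initial activations spaced $B+1$ pixels apart are independent, so $1-q_\tau\le2^{-\tau}$. Set $J=\lceil14\log_2(bN)\rceil$, $m_0=1$, and
\[
m_{\tau+1}=\begin{cases}(1-\eta q_\tau/2)\,m_\tau,&\tau<J,\\(1-\eta/2)\,m_\tau,&\tau\ge J,\end{cases}
\qquad\quad \beta=\frac{m_J}2 .
\]
Since $1-\eta/2\ge2^{-\eta}$ and $J\le15\log_2(bN)$,
\begin{equation}\label{eq:beta}
\tfrac12(bN)^{-15\eta}\le\beta\le\tfrac12 .
\end{equation}

\subsection{A bright region makes the generator linear}

\begin{lemma}[Collapse]\label{lem:collapse}
There is $\delta=\delta(b,\eta,N)>0$ with the following property. Let $n,k\to\infty$ and $\omega\sqrt k\to0$. Fix a pixel $i$, and suppose that $|y_j-1-\beta\chi_j|\le\delta$ whenever $|j-i|\le(J+N)B$. Then, with probability tending to one,
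\[
[r_\tau]_i\ge\beta\chi_i-\beta/10\qquad\text{for all }\tau\le J+N .
\]
\end{lemma}

\begin{proof}
Let $I_\tau=\{j:|j-i|\le(J+N-\tau)B\}$. The state on $I_{\tau+1}$ at time $\tau+1$ is determined by $y$ and the state on $I_\tau$ at time $\tau$. These windows have bounded size. Put
\[
e_\tau=r_\tau-m_\tau\mathbf 1-\beta\chi,\qquad \Gamma=2\sqrt{bN},\qquad \delta=\frac{\beta}{40N\Gamma2^J}.
\]
As $m_\tau\ge0$, it suffices to show that $|e_\tau|\le\beta/(10N)$ on $I_\tau$.

Let $\zeta=(\omega\sqrt k)^{1/2}\to0$. Call a channel \emph{small} if $|a^0_{\ell j}|\le\zeta$ for all $j\in I_0$. Since $\omega_*/\zeta\to0$, all but a fraction $o_P(1)$ of the channels are small. The statements below hold with probability tending to one.

\paragraph{Step I: Negative channels switch off and positive channels spread.}
We show by induction on $\tau\le J$ that, on $I_\tau$,
\begin{enumerate}
\item[(1)] $|e_\tau|\le2^\tau\delta+o_P(1)$;
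\item[(2)] every small positive channel has $a_\ell^\tau\ge-\zeta$ and $s^\tau_\ell=\bar s^\tau_\ell$;
\item[(3)] if $\tau\ge1$, every small negative channel is inactive.
\end{enumerate}
For $\tau=0$, this follows from Proposition~\ref{prop}(ii). Suppose that it holds for some $\tau<J$. Since $m_\tau\ge2\beta$, claim (1) gives $\beta/2\le r_\tau\le2$ on $I_\tau$.

Consider a small positive channel and a pixel $j\in I_{\tau+1}$. If $\bar s^{\tau+1}_{\ell j}=0$, the increment in~\eqref{eq:update} is zero and the pixel stays inactive. Otherwise the increment is at least $\eta b^{-4}\beta/2>\zeta$, and the pixel is active afterwards. This proves (2).

For a small negative channel, the first step has nonpositive increments on $I_1$, and at active pixels they are below $-\zeta$. The channel is therefore inactive on $I_1$ at time one, and it receives no further gradient inside the windows. This proves (3).

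Now use the formula for the output in~\eqref{eq:update}. Small positive channels satisfy $|\relu(a)-a|\le\zeta$, and small negative channels contribute at most $\zeta$. The remaining channels form a fraction $o_P(1)$ and have increments of size at most $2$. Hence, on $I_{\tau+1}$,
\[
r_{\tau+1}=r_\tau-\frac\eta k\sum_{\ell:\,\bar v_\ell=1}R(\bar s^\tau_\ell\odot r_\tau)+o_P(1)
=r_\tau-\frac{\eta q_\tau}2Rr_\tau+o_P(1).
\]
The second equality is the law of large numbers for the variables $\bar s^\tau_{\ell j}$, which are i.i.d.\ in $\ell$. Since $R\chi=0$, we get $e_{\tau+1}=(I-\eta q_\tau R/2)e_\tau+o_P(1)$, which proves (1).

\paragraph{Step II: The generator stays linear.}
Call a channel \emph{regular} if it is small and negative, or if it is small, positive, and active on all of $I_J$ at time $J$. We have $|I_J|\le4bN$ and $1-q_J\le2^{-J}$. So the fraction of channels that are not regular is at most $2bN2^{-J}+o_P(1)$, which is below $\gamma:=4bN2^{-J}$. Regular negative channels remain inactive in the windows.

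We show by induction on $\tau\in[J,J+N]$ that, on $I_\tau$, all regular positive channels are active and $|e_\tau|\le\beta/(10N)$. Step I gives the case $\tau=J$, with $|e_J|\le2^{J+1}\delta$. Suppose that the claim holds up to time $\tau<J+N$. All regular positive channels have then received the same increments. On $I_{\tau+1}$,
\[
a_\ell^{\tau+1}-a_\ell^J=\eta\sum_{t=J}^\tau(m_t\mathbf 1+Re_t)\ge\eta\,(m_J-\beta/10)>0 ,
\]
so these channels are still active at time $\tau+1$.

Proposition~\ref{prop}(i) now gives $|[A_t]_{jj'}-R_{jj'}/2|\le\gamma R_{jj'}$ for $J\le t\le\tau$ and $j\in I_{t+1}$. Also, $|r_t|\le4\beta$ on $I_t$. Thus
\[
e_{t+1}=(I-\eta R/2)e_t+f_t,\qquad|f_t|\le4\gamma\beta\quad\text{on }I_{t+1}.
\]
For $t\le N$, each row of $(I-\eta R/2)^t$ has Euclidean norm at most one and at most $4bN$ nonzero entries. Its $\ell_1$-norm is therefore at most $\Gamma$. Unrolling the recursion gives, on $I_{\tau+1}$,
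\[
|e_{\tau+1}|\le\Gamma\big(2^{J+1}\delta+4N\gamma\beta\big)
=\frac\beta{20N}+32\,b^{3/2}N^{5/2}2^{-J}\beta\le\frac\beta{10N}.
\]
The last inequality uses $2^J\ge2^{10}(bN)^4$.
\end{proof}

\subsection{Concluding the proof}

Fix a multiple $M$ of $6b$ with $6\pi(J+N)B/M\le\delta/2$. Let $m=\lfloor n/M\rfloor$, and define
\[
\varphi_j=\frac1{2m+1}\sum_{|t|\le m}\cos(2\pi tj/n),\qquad x_j=\varphi_j\,(1+\beta\chi_j).
\]
The frequencies of $x$ are at most $2\pi/b+2\pi/M$, so $x\in\mathcal S_b$. The envelope obeys
\[
\|\varphi\|^2=\frac n{2m+1}\le M,\qquad|\varphi_{j+1}-\varphi_j|\le\frac{2\pi}M,\qquad\varphi_j\ge\frac12\ \text{ for }|j|\le\frac M6 .
\]
In particular, $1\le\|x\|\le\frac32\sqrt M$. The dynamics are positively homogeneous in $(y,C_0)$, so we may work with this $x$ and bound the relative error. By passing to subsequences, it suffices to treat two cases.

\paragraph{Case 1: $\omega\sqrt k$ is bounded away from zero.}
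Then $\omega\sqrt n\to\infty$, because $k/n\to0$. By Proposition~\ref{prop}(ii), $\|G(C_0)\|\to\infty$ in probability. By Proposition~\ref{prop}(i), $\|r_{\tau+1}\|\ge(1-\eta)\|r_\tau\|$. Hence
\[
\min_{\tau\le N}\|G(C_\tau)-x\|\ge(1-\eta)^N\big(\|G(C_0)\|-\|y\|\big)-\|z\|\to\infty .
\]

\paragraph{Case 2: $\omega\sqrt k\to0$.}
Let $|i|\le M/6$. For $|j-i|\le(J+N)B$ and large $n$,
\[
|y_j/\varphi_i-1-\beta\chi_j|\le6\pi(J+N)B/M+2\|z\|_\infty\le\delta .
\]
We apply Lemma~\ref{lem:collapse} to $(y/\varphi_i,C_0/\varphi_i)$ for each of these finitely many $i$. At least $M/18$ of them have $\chi_i\ge1/2$. At those pixels, $[r_\tau]_i\ge\beta/5$ for all $\tau\le N$. Since $x-G(C_\tau)=r_\tau-z$,
\[
\min_{\tau\le N}\|G(C_\tau)-x\|\ge\Big(\frac\beta5-\|z\|_\infty\Big)\sqrt{\frac M{18}}\ge\frac\beta{50}\|x\|
\]
for large $n$. The theorem follows from~\eqref{eq:beta}.\qed

\section{Proofs of Theorem~\ref{thm:filter} and Corollary~\ref{cor}}

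\subsection{Proof of Theorem~\ref{thm:filter}(a)}

Assume $\|y\|=1$ and put $\gamma=\epsilon/(40T)$. By Proposition~\ref{prop}(ii), $\|G(C_0)\|\le3\omega\sqrt n=\epsilon/2$ except with probability $e^{-2n}$. Note that $\Prob(|a^0_{\ell i}|\le\gamma\omega_*)\le\gamma$. By Hoeffding's inequality, except with probability $3n^2e^{-2k\gamma^2}$, all pixels $i,j$ obey
\begin{equation}\label{eq:hoeff}
\Big|\frac1k\sum_\ell s^0_{\ell i}s^0_{\ell j}-\E[s^0_{1i}s^0_{1j}]\Big|\le\gamma,\qquad
\#\{\ell:|a^0_{\ell i}|\le\gamma\omega_*\}\le2\gamma k .
\end{equation}
Since $k\gamma^2\ge144n$, the two failure probabilities sum to at most $e^{-n}$.

We show by induction on $\tau\le T/\eta$ that
\begin{equation}\label{eq:ind}
\|r_\tau-(I-\eta\Sigma)^\tau r_0\|\le\epsilon/4 .
\end{equation}
As $\|r_0\|\le3/2$, this implies $\|r_\tau\|\le2$. Suppose that~\eqref{eq:ind} holds at all times before $\tau$. Every vector $f$ satisfies $\|Rf\|_\infty\le\|u\|\|f\|$. So~\eqref{eq:update} gives, for all $t\le\tau$,
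\[
\|a^t_\ell-a^0_\ell\|_\infty\le2T\|u\|\le\gamma\omega_* ,
\]
where the last step uses $\sqrt k\ge480T^2\sqrt n/\epsilon^2$. At each pixel, only the channels counted in~\eqref{eq:hoeff} can therefore have changed their activation.

It follows that $|A_t-\Sigma|\le5\gamma R$ entrywise for $t<\tau$, and hence that $\|A_t-\Sigma\|\le5\gamma$. Since $\|I-\eta\Sigma\|\le1$, the left-hand side of~\eqref{eq:ind} is at most
\[
\eta\sum_{t<\tau}\|A_t-\Sigma\|\,\|r_t\|\le10\gamma T=\epsilon/4 .
\]
This closes the induction. Finally,
\[
\|G(C_\tau)-F_\tau y\|=\|r_\tau-(I-\eta\Sigma)^\tau y\|\le\epsilon/4+\|G(C_0)\|\le\epsilon .
\]

\subsection{Proof of Theorem~\ref{thm:filter}(b)}

Let the impulse be at pixel $0$. If $\omega\|u\|\sqrt n\ge2\epsilon$, then~\eqref{eq:approx} fails at $\tau=0$ with probability tending to one, by Proposition~\ref{prop}(ii). We may thus assume the opposite inequality. Then $\omega_*\le2\sqrt c/\epsilon$, and the entries of $G(C_0)$ near pixel $0$ are $o_P(1)$.

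Put $\lambda=\eta\|u\|^2$. By~\eqref{eq:update}, $a^1_{\ell0}=a^0_{\ell0}+\bar v_\ell\lambda s^0_{\ell0}+o_P(1)$, uniformly in $\ell$. Up to this error, the term $\bar v_\ell\relu(a_{\ell0})$ grows by $\lambda$ for an active positive channel. For an active negative channel it grows only by $\min(a^0_{\ell0},\lambda)$. With $a\sim\mathcal N(0,\omega_*^2)$, the law of large numbers gives
\[
[G(C_1)]_0=\frac\lambda2-\frac12\E\big[(\lambda-a)1\{0<a<\lambda\}\big]+o_P(1).
\]
The linear prediction is $[F_1y]_0=\eta\Sigma_{00}=\lambda/2$. The deficit is at least
\[
\frac\lambda4\,\Prob\Big(0<a<\frac\lambda2\Big)\ge\frac\lambda{20}\min\Big(1,\frac\lambda{2\omega_*}\Big)\ge\frac\lambda{20}\min\Big(1,\frac{\lambda\epsilon}{4\sqrt c}\Big).
\]
This is at least $2\epsilon$ for all $\epsilon\le c$, provided that $c$ is small enough in terms of $\lambda$.

\subsection{Proof of Corollary~\ref{cor}}

Part (a) is Theorem~\ref{thm:denoise}. For part (b), we first bound the dual kernel on $\mathcal S_b$. The function $g$ in~\eqref{eq:Sigma} has nonnegative Taylor coefficients, so the Schur product theorem gives $\Sigma\succeq R\odot R/(2\pi\|u\|^2)$. Since $\|u\|^2\le1/b$, the eigenvalue of $\Sigma$ at frequency $\theta$ is at least
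\[
\frac b{4\pi^2}\int_{-\pi}^\pi\hat u(\xi)^2\,\hat u(\theta-\xi)^2\,d\xi .
\]
Let $|\theta|\le3\pi/b$ and $|\xi-\theta/2|\le\pi/(4b)$. Both arguments of $\hat u$ are then at most $7\pi/(4b)$ in absolute value, and there $\hat u$ exceeds a positive numerical constant. So the eigenvalues of $\Sigma$ on $\mathcal S_b$ exceed a numerical constant $c''>0$.

Take $\tau=\lceil c\log(bN)/\eta\rceil\le N$. For $c$ large enough, $\|F_\tau x-x\|\le e^{-c''\eta\tau}\le\varsigma/\sqrt b$. The variable $\|F_\tau z\|^2$ has variance $O(1/n)$, and its mean is at most
\[
\frac{\varsigma^2}n\,\eta\tau\tr\Sigma\le\frac{\varsigma^2\eta\tau}{2b}.
\]
The claim follows from Theorem~\ref{thm:filter}(a) with $T=\eta\tau$ and $\epsilon=\varsigma/\sqrt b$.

\section{Proof of Theorem~\ref{thm:loc}}

We drop the time index from the activations. The $\psi_j$ are the eigenvectors of
\[
K=\Jac(C_0)\Jac(C_0)^T,\qquad K_{ij}=R_{ij}\,\frac1k\sum_\ell s_{\ell i}s_{\ell j}.
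\]
This matrix is nonnegative, has row sums at most one, and vanishes when $\dist(i,j)>2b-2$. The entries of $\Sigma=\E K$ do not depend on $n$ for large $n$, and they are positive for neighboring pixels. So $\sigma_1^2$ is the row sum of $\Sigma$, and $H=\sigma_1^2I-\Sigma$ obeys
\begin{equation}\label{eq:H}
\langle f,Hf\rangle=\frac12\sum_{i,j}\Sigma_{ij}(f_i-f_j)^2 .
\end{equation}
The eigenvalue of $H$ at frequency $\theta\in[-\pi,\pi]^d$ is
\[
h(\theta)=\sum_j\Sigma_{0j}\big(1-\cos(\theta\cdot j)\big)\asymp\|\theta\|^2 .
\]
Let $P$ and $P_0$ be the orthogonal projections onto the spans of $\psi_1,\dots,\psi_p$ and of $w_1,\dots,w_p$. Then $\mathrm{overlap}_p=\|P_0P\|_F^2/p$.

\subsection{Below the threshold (proof of part (b))}

Set $\rho=\lceil(c_*k\log(k_*/k))^{1/(4-d)}\rceil$, where the constant $c_*\ge1$ is chosen in Lemma~\ref{lem:tail}. Since $n/p=k_*^{d/(4-d)}$ and $k/k_*\to0$, for large $n$ we have
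\begin{equation}\label{eq:rho}
k^{1/3}\le\rho,\qquad\rho^2\lesssim k\log n,\qquad\frac k{k_*}\le\frac{p\rho^d}n\to0 .
\end{equation}
For a cube $Q$ of side $\rho$, let $\lambda(Q)$ be the largest eigenvalue of the principal submatrix $K_Q$. Its distribution does not depend on the position of $Q$.

Fix a family $\mathcal Q$ of $\lesssim n/\rho^d$ such cubes with bounded overlap, whose concentric cubes of half the side cover the torus. Normalizing tent functions on them gives functions $\phi_Q$, supported on $Q$, with
\[
\sum_{Q\in\mathcal Q}\phi_Q^2=1,\qquad\sum_{Q\in\mathcal Q}(\phi_Q(i)-\phi_Q(j))^2\lesssim\frac{\dist(i,j)^2}{\rho^2}.
\]
The first lemma is deterministic. It confines an eigenvector to the cubes with a large local eigenvalue.

\begin{lemma}[Exponential decay]\label{lem:agmon}
There is a constant $c_0=c_0(b)$ with the following property. Let $t\in\mathbb R$, and let $S$ be the union of the cubes $Q\in\mathcal Q$ with $\lambda(Q)>t$. If $\psi$ is a unit eigenvector of $K$ with eigenvalue $\lambda\ge t+5c_0\rho^{-2}$, then $S$ is nonempty and $\sum_ie^{2\dist(i,S)/\rho}\psi_i^2\le4$.
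\end{lemma}

\begin{proof}
Products of vectors in this proof are entrywise. Every vector $f$ satisfies the IMS formula
\[
\langle f,Kf\rangle=\sum_Q\langle\phi_Qf,K\phi_Qf\rangle+\frac12\sum_{i,j}K_{ij}f_if_j\sum_Q(\phi_Q(i)-\phi_Q(j))^2 .
\]
For a suitable $c_0$, it follows that
\begin{equation}\label{eq:ims}
\langle f,Kf\rangle\le(t+c_0\rho^{-2})\|f\|^2\qquad\text{whenever $f$ vanishes on $S$.}
\end{equation}
In particular, $S$ is nonempty.

Let $W_i=e^{\dist(i,S)/\rho}$ and $f=(W-1)\psi$, which vanishes on $S$. After enlarging $c_0$, we have $(W_i-W_j)^2\le c_0\rho^{-2}W_iW_j$ whenever $K_{ij}\ne0$. Using~\eqref{eq:ims} and then $K\psi=\lambda\psi$,
\[
4c_0\rho^{-2}\|f\|^2\le\langle f,(\lambda I-K)f\rangle=\frac12\sum_{i,j}K_{ij}(W_i-W_j)^2\psi_i\psi_j\le c_0\rho^{-2}\|W\psi\|^2 .
\]
Hence $\|W\psi\|\le1+\|f\|\le1+\frac12\|W\psi\|$, which is the claim.
\end{proof}

The second lemma is the main probabilistic step. It shows that raising a level by $5c_0\rho^{-2}$ costs only a constant factor in probability, even far into the upper tail of $\lambda(Q)$.

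\begin{lemma}[Spread of the upper tail]\label{lem:tail}
If $c_*=c_*(b)$ is large enough, there is $c_1=c_1(b)>0$ such that the following holds for large $n$. For all $t\in\mathbb R$ and all $\alpha$ with $\max(1/n,k/k_*)\le\alpha\le e^{-2}$,
\[
\Prob(\lambda(Q)\ge t)\ge\alpha\quad\Longrightarrow\quad\Prob\big(\lambda(Q)\ge t+5c_0\rho^{-2}\big)\ge c_1\alpha .
\]
\end{lemma}

\begin{proof}
Let $\psi$ be a nonnegative unit eigenvector of $K_Q$ for $\lambda(Q)$, extended by zero. It exists by the Perron--Frobenius theorem.

\paragraph{Step I: The vector $\psi$ has no large entries.}
Let $\zeta=2\sqrt{\log(n)/k}$. Let $\mathcal E$ be the event that all averages $\frac1k\sum_\ell s_{\ell i}s_{\ell j}$ are within $\zeta$ of their means. By Hoeffding's inequality, $\Prob(\mathcal E)\ge1-n^{-2}$. On $\mathcal E$ we have $\|K-\Sigma\|\le\zeta$, and at least $k/4$ channels are inactive at every pixel.

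Testing with a tent function and using~\eqref{eq:H} gives $\sigma_1^2-\lambda(Q)\lesssim\zeta+\rho^{-2}$ on $\mathcal E$. Hence $\langle\psi,H\psi\rangle\lesssim\zeta+\rho^{-2}$. Now telescope $\psi_i^2$ along a line of pixels that starts outside $Q$. By Cauchy--Schwarz and~\eqref{eq:H},
\[
\|\psi\|_\infty^2\lesssim\langle\psi,H\psi\rangle^{1/2}\lesssim\sqrt\zeta+\rho^{-1}.
\]
With~\eqref{eq:rho} and $k\ge\log^6n$, this gives
\begin{equation}\label{eq:flat}
\|\psi\|_\infty^2\,\rho^2/k\lesssim(\log n)^{-1/4}\qquad\text{on }\mathcal E .
\end{equation}

\paragraph{Step II: Switching on a few ReLUs raises $\lambda(Q)$.}
Let $\kappa=(2b-1)^{-d}$. Split $Q$ into its $1/\kappa$ residue classes modulo $2b-1$. The activation $s_{\ell i}$ depends on a block of $1/\kappa$ entries of $C_0$. These blocks are disjoint as $\ell$ ranges over the channels and $i$ over one class.

Some class always carries a share $\kappa$ of $\|\psi\|^2$. So there is a deterministic class $Q'$ for which the event
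\[
\mathcal F=\mathcal E\cap\{\lambda(Q)\ge t\}\cap\Big\{\sum_{i\in Q'}\psi_i^2\ge\kappa\Big\}
\]
has probability at least $\kappa(\alpha-n^{-2})\ge\kappa\alpha/2$.

For $\ell\le k$ and $i\in Q'$, let $\xi_{\ell i}$ be Bernoulli variables, independent of each other and of $C_0$, with mean
\[
\gamma=\frac{40c_0}{\kappa\|u\|^2\rho^2}.
\]
Whenever $\xi_{\ell i}=1$, replace the entries in the block of $(\ell,i)$ by their absolute values. Call the new weights $C_0'$, and define $K'$ and $\lambda'(Q)$ from them. Since $u\ge0$, no activation is switched off, and every selected one is on. Thus $K'\ge K$ entrywise. As $\psi\ge0$, keeping only the diagonal gain yields
\[
\lambda'(Q)\ge\langle\psi,K'\psi\rangle\ge\lambda(Q)+X,\qquad X=\frac{\|u\|^2}k\sum_{i\in Q'}\sum_\ell\psi_i^2\,(1-s_{\ell i})\,\xi_{\ell i}.
\]

Condition on $C_0\in\mathcal F$. Then $X$ has mean $\mu\ge\kappa\|u\|^2\gamma/4=10c_0\rho^{-2}$ and variance at most $\mu\|\psi\|_\infty^2/k$. By~\eqref{eq:flat}, the variance is $o(\mu^2)$. Chebyshev's inequality gives $X\ge5c_0\rho^{-2}$ with conditional probability at least $1/2$. Therefore
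\begin{equation}\label{eq:lifted}
\Prob\big(\lambda'(Q)\ge t+5c_0\rho^{-2}\big)\ge\kappa\alpha/4 .
\end{equation}

\paragraph{Step III: The modification barely changes the distribution.}
The law of $C_0'$ has density $Z=\prod_{\ell,i}(1+\gamma Y_{\ell i})$ with respect to that of $C_0$, where
\[
Y_{\ell i}=2^{1/\kappa}\,1\{\text{the block of $(\ell,i)$ is entrywise positive}\}-1 .
\]
Under the law of $C_0$, these are at most $k\rho^d$ independent, centered, bounded variables. Let $q=\log(1/\alpha)$, so that $2\le q\le\log(k_*/k)$. By $1+x\le e^x$ and Hoeffding's lemma,
\[
(\E Z^q)^{1/q}\le\exp\big(4^{1/\kappa}\,q\,\gamma^2k\rho^d\big)\le e .
\]
The last inequality holds for $c_*$ large enough, because $\gamma^2k\rho^d\lesssim k\rho^{d-4}\le1/(c_*q)$.

Write $\alpha'=\Prob(\lambda(Q)\ge t+5c_0\rho^{-2})$. H\"older's inequality and~\eqref{eq:lifted} give $\kappa\alpha/4\le e\,(\alpha')^{1-1/q}$. Since $q/(q-1)\le2$ and $\alpha^{1/(q-1)}\ge e^{-2}$, we conclude that $\alpha'\ge\kappa^2\alpha/(16e^4)$.
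\end{proof}

\paragraph{Proof of the decay bound~\eqref{eq:decay}.}
Let $\alpha=c_2\,p\rho^d/(\delta n)$ for a large constant $c_2=c_2(b)\ge1$. By~\eqref{eq:rho}, Lemma~\ref{lem:tail} applies to this $\alpha$ for large $n$. Choose a quantile $t$ with
\[
\Prob(\lambda(Q)>t)\le\alpha\le\Prob(\lambda(Q)\ge t).
\]

The torus contains $\gtrsim n/\rho^d$ cubes of side $\rho$ at mutual distance at least $2b-1$. Their local eigenvalues are independent, and $K$ has no entries between two of them. By Lemma~\ref{lem:tail}, the number of these cubes with $\lambda(Q)\ge t+5c_0\rho^{-2}$ is binomial with mean at least $8p/\delta$, if $c_2$ is large enough. By Chebyshev's inequality, this number is at least $p$ with probability at least $1-\delta/2$. In that case the min--max principle shows that the $p$ largest eigenvalues of $K$ are at least $t+5c_0\rho^{-2}$.

On the other hand, the expected number of cubes $Q\in\mathcal Q$ with $\lambda(Q)>t$ is at most $\alpha|\mathcal Q|\lesssim p/\delta$. By Markov's inequality, their number is $\lesssim p/\delta^2$ with probability at least $1-\delta/2$. Lemma~\ref{lem:agmon} now gives~\eqref{eq:decay}.

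\paragraph{The overlap vanishes.}
Fix $D\ge1$. Let $\Pi$ be the coordinate projection onto the pixels within distance $D\rho$ of $S$. Its rank is $\lesssim p(D\rho)^d/\delta^2$, which is $o(n)$ by~\eqref{eq:rho}. The entries of each $w_j$ are at most $\sqrt{2/n}$ in absolute value. Together with~\eqref{eq:decay}, this gives
\[
\|P_0P\|_F\le\|P_0\Pi\|_F+\|(I-\Pi)P\|_F\le\sqrt p\,\big(o(1)+2e^{-D}\big).
\]
Since $D$ and $\delta$ are arbitrary, $\mathrm{overlap}_p\to0$ in probability.\qed

\subsection{Above the threshold (proof of part (a))}

Let $V=K-\Sigma$ and $\nu=(p/n)^{2/d}$. Let $h_j=\sigma_1^2-\sigma_j^2$ be the eigenvalues of $H$, in increasing order. Since $h(\theta)\asymp\|\theta\|^2$, we have $h_p\lesssim\nu$. Put $\Delta=k_*/k$ if $d=1$, and $\Delta=k_*\log^{3/2}(k_*)/k$ if $d=2$. By assumption, $\Delta\to0$.

\begin{lemma}[Fourth moment]\label{lem:fourth}
We have $\displaystyle\int_\nu^\infty\E\tr\big[(V(H+tI)^{-1})^4\big]\,dt\lesssim p\,\nu\,\Delta^2$.
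\end{lemma}

\begin{proof}
Write $V_{\theta\theta'}$ for the entries of $V$ in the complex Fourier basis. Each is $1/(kn)$ times a sum, over channels and pixels, of bounded centered variables. These variables are independent across channels and have a bounded range of dependence across pixels. A joint cumulant vanishes when its arguments split into two independent groups. So second moments of the entries are $\lesssim(kn)^{-1}$ in absolute value, and fourth cumulants are $\lesssim(kn)^{-3}$. By translation invariance, $\E[V_{\theta_1\theta_2}V_{\theta_3\theta_4}]=0$ unless $\theta_1+\theta_3=\theta_2+\theta_4$ modulo $2\pi$.

Let $f$ be the vector with entries $f_\theta=(h(\theta)+t)^{-1}$. The integrand equals
\[
\sum_{\theta_1,\dots,\theta_4}f_{\theta_1}f_{\theta_2}f_{\theta_3}f_{\theta_4}\,
\E\big[V_{\theta_1\theta_2}V_{\theta_2\theta_3}V_{\theta_3\theta_4}V_{\theta_4\theta_1}\big].
\]
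Expand the expectation into three pairings and one fourth cumulant. The pairings force $\theta_1=\theta_3$, or $\theta_2=\theta_4$, or $\theta_1+\theta_3=\theta_2+\theta_4$. The integrand is therefore
\[
\lesssim\frac{2\|f\|_1^2\|f\|_2^2+\|f*f\|_2^2}{k^2n^2}+\frac{\|f\|_1^4}{k^3n^3}
\lesssim\frac n{k^2}\Big(\frac{\|f\|_1}n\Big)^2\,\frac{\|f\|_2^2}n ,
\]
by Young's inequality and $\|f\|_1^2\le n\|f\|_2^2$.

For $t\ge1$, the right-hand side is at most $nk^{-2}t^{-4}$. For $\nu\le t\le1$ we have $t\ge L^{-2}$, so the sums defining the norms are bounded by the corresponding integrals up to constants.
\begin{itemize}
\item If $d=1$, then $\|f\|_1/n\lesssim t^{-1/2}$ and $\|f\|_2^2/n\lesssim t^{-3/2}$. The integral over $t$ is $\lesssim nk^{-2}\nu^{-3/2}=p\nu\Delta^2$.
\item If $d=2$, then $\|f\|_1/n\lesssim\log(2/t)$ and $\|f\|_2^2/n\lesssim t^{-1}$. The integral over $t$ is $\lesssim nk^{-2}\log^3(1/\nu)=p\nu\Delta^2$.\qedhere
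\end{itemize}
\end{proof}

\paragraph{Step I: The leading singular vectors are almost as smooth as possible.}
Let $X=\tr(H(P-P_0))\ge0$. Since $\tr(KP)\ge\tr(KP_0)$,
\[
X\le\tr(VP)-\tr(VP_0),
\]
and the last term has mean zero. Let $\xi=\sqrt\Delta$, and write $\tr_+$ for the sum of the positive eigenvalues of a symmetric matrix. Then
\begin{equation}\label{eq:split}
\tr(VP)\le\xi\tr\big((H+\nu I)P\big)+\xi\,\tr_+(V/\xi-H-\nu I).
\end{equation}
The first trace on the right is at most $X+p(h_p+\nu)$.

The second equals the integral over $t\ge\nu$ of the number of eigenvalues of $V/\xi-H$ above $t$. By Sylvester's law of inertia, this is the number of eigenvalues of $(H+tI)^{-1/2}V(H+tI)^{-1/2}$ above $\xi$. That number is at most $\xi^{-4}\tr[(V(H+tI)^{-1})^4]$. Taking expectations in~\eqref{eq:split} and applying Lemma~\ref{lem:fourth},
\[
(1-\xi)\,\E X\lesssim p\nu\,(\xi+\xi^{-3}\Delta^2)=2p\nu\sqrt\Delta .
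\]
Thus $\E X=o(p\nu)$.

\paragraph{Step II: Concluding the proof.}
Let $\pi_j=\|Pw_j\|^2\in[0,1]$, so that $\sum_j\pi_j=p$. Then
\[
X=\sum_j(h_j-h_p)\big(\pi_j-1\{j\le p\}\big)\ge\sum_{j>p}(h_j-h_p)\,\pi_j .
\]
For any fixed $\gamma\in(0,1)$, it follows that
\begin{equation}\label{eq:leak}
1-\mathrm{overlap}_p=\frac1p\sum_{j>p}\pi_j\le\frac{\#\{j>p:h_j\le h_p+\gamma\nu\}}p+\frac X{\gamma p\nu}.
\end{equation}
The last term is $o_P(1)$ by Step I. If $p=1$, the count is zero for small $\gamma$, because $h_1=0$ and $h_2\gtrsim\nu$.

Suppose now that $p\to\infty$. The counted frequencies lie in a ball of radius $\lesssim\sqrt\nu\to0$. On this ball $h$ is uniformly convex, since its Hessian at zero is positive definite. The ball meets $\lesssim p^{1-1/d}$ lines of the frequency grid parallel to the first axis. On each line, uniform convexity confines the set where $h_p\le h\le h_p+\gamma\nu$ to two intervals of length $\lesssim\sqrt{\gamma\nu}$. These contain $\lesssim1+\sqrt\gamma\,p^{1/d}$ grid points. The first term in~\eqref{eq:leak} is therefore $\lesssim p^{-1/d}+\sqrt\gamma$. Since $\gamma$ is arbitrary, $\mathrm{overlap}_p\to1$ in probability.\qed

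\end{document}
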